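\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Wh}{\widehat W}
\newcommand{\wh}{\widehat w}
\newcommand{\cmt}{\medskip\noindent{\bf Comment.} }

\title{Optimal Unbiased Pruning For Every Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Unbiased pruning replaces a layer's weights $W$ by random sparse weights with mean $W$. The error is measured by the layer's Hessian $H$. We show, for every $H$, that error $\lambda\norm{W}_F^2$ on a wide layer requires exactly $\tr H(H+\lambda I)^{-1}$ rows on average, and that a randomized Optimal Brain Surgeon attains this. The same error is attainable with exactly $N$ rows from each group of a partition, as in 2:4 sparsity, whenever each group's ridge leverage scores sum to at most $N^2/(N+1)$. This threshold is sharp and does not depend on the number of groups. Open question: Can the mask be sampled in polynomial time when there are many small groups?
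\end{abstract}

\section{Introduction}

Dense weights are expensive to store, multiply and transmit, so it is common to set most of them to zero. When pruned copies are averaged, or when the pruned object is a gradient, we want the pruning to be unbiased, because variance averages out and bias does not. We also want the surviving weights to make up for the deleted ones, which is possible when the inputs to a layer are correlated. We ask how sparse the weights can get if we do both.

Let $W\in\R^{n\times m}$ be the weights of a layer with $n$ inputs and $m$ outputs. If the rows of $X$ are sample inputs, then replacing $W$ by $\Wh$ gives the reconstruction error
\[
\norm{X\Wh-XW}_F^2=\norm{\Wh-W}_H^2,\qquad\text{where } H=X\T X \text{ and } \norm{A}_H^2=\tr(A\T HA).
\]
A \emph{pruner} maps $W$ to a random \emph{mask} $S\subseteq[n]$ and a random $\Wh$ whose rows outside $S$ are zero. For $m=1$ it prunes individual weights, and for large $m$ it prunes input neurons. It is a \emph{$\lambda$-pruner} if
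\begin{equation}\label{eq:def}
\E[\Wh]=W\quad\text{and}\quad \E\norm{\Wh-W}_H^2\le\lambda\norm{W}_F^2\qquad\text{for all }W\in\R^{n\times m}.
\end{equation}
The pruner knows $H$ and may depend on $W$ in any measurable way. The same parameter $\lambda$ controls the convergence of distributed gradient methods that compress under a smoothness matrix $H$ \cite{SHR21,WSR22}.

The problem is to find the fewest rows a $\lambda$-pruner can keep. Hardware adds a second problem. It accelerates $N{:}M$ masks, which keep $N$ out of each group of $M$ consecutive inputs \cite{Mishra21}, so we need to know what such a pattern costs. To our knowledge, both problems had been solved only for diagonal $H$.

{\bf Notation.}
Throughout, $H$ is positive definite and $\lambda>0$. The eigenvalues of $H$ are $\sigma_1\ge\dots\ge\sigma_n$, and $e_1,e_2,\dots$ are the coordinate vectors. The ridge leverage scores and the effective dimension are
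\[
\ell_i=\big(H(H+\lambda I)^{-1}\big)_{ii}\in(0,1),\qquad
d_\lambda=\sum_{i=1}^n\ell_i=\sum_{i=1}^n\frac{\sigma_i}{\sigma_i+\lambda}.
\]
For a mask $S$, let $H_S$ be the principal submatrix on $S$, with $\det H_\emptyset=1$. Let $G_S$ be $H_S^{-1}$ padded with zeros to size $n\times n$. Then $G_SHG_S=G_S$, and $P_S=H^{1/2}G_SH^{1/2}$ is an orthogonal projection of rank $|S|$.

\subsection{Uncorrelated (Diagonal) Inputs}

For diagonal $H$, one keeps row $i$ with some probability $p_i$ and divides it by $p_i$. The best probabilities are derived in \cite{Wangni18,ATOMO}. Barnes et al.\ \cite{Barnes24} find the optimal unbiased sparsifier under a hard budget for separable or permutation-invariant losses. Chmiel et al.\ \cite{Chmiel23} treat 1:2 and 2:4 patterns in the Euclidean norm. A general $\norm{\cdot}_H^2$ is neither separable nor permutation-invariant.

\subsection{Correlated (Non-Diagonal) Inputs}

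Earlier work falls into three families.
\begin{enumerate}[label={(\alph*)},itemsep=0pt]
\item {\bf Mask and rescale.}
Safaryan, Hanzely and Richt\'arik \cite{SHR21} obtain \eqref{eq:def} by keeping rows independently with probabilities $p_i=H_{ii}/(H_{ii}+\lambda)$. Correlating the rescalings cannot improve this. Indeed, if $\Wh=\operatorname{diag}(\xi)W$ with $\xi$ independent of $W$, then $W=e_i$ has error at least $H_{ii}(1/\Prob[\xi_i\ne0]-1)$. Other randomized pruning schemes are analyzed in \cite{ZS24,EGM25}, without determining the optimal sparsity for a given $H$.

\item {\bf Delete and compensate.}
Optimal Brain Surgeon (OBS) \cite{HS92} deletes a weight and refits the others by a rank-one update. SparseGPT \cite{FA23} scales this to large models and $N{:}M$ masks. These methods use all of $H$. They are biased, and they choose the mask greedily.

\item {\bf Select a spanning set of neurons.}
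Spectral pruning \cite{Suzuki20} gets error of order $\lambda$ from $O(d_\lambda\log d_\lambda)$ neurons. Mariet and Sra \cite{MS16} select neurons with a determinantal point process (DPP). The expected projection under a DPP is known exactly \cite{MDK20,RK20,DKM20}, and this removes the logarithm. Projection is again biased, and these bounds do not cover patterns.
\end{enumerate}
Our results use three tools.
\begin{enumerate}[label={(\roman*)},itemsep=0pt]
\item A randomized OBS step that makes the weights a martingale.
\item An explicit hard weight matrix for each $H$.
\item A barrier argument showing that groups can be filled to capacity one at a time, without increasing the error or the load on any other group. This is our main technical contribution. It adapts the method of Marcus, Spielman and Srivastava \cite{MSS15} to the extraction of coefficients.
\end{enumerate}

\noindent{\bf Lower Bounds.}
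Finding the best biased pruning of a given $W$ is NP-hard \cite{Natarajan95}. For unbiased pruning, the best error for a given $W$ is NP-hard even to approximate (Theorem~\ref{thm:hard}). This is one reason to ask for a guarantee like \eqref{eq:def}, which is specific to $H$ and uniform in $W$.

\subsection{Our results}

For every $H$ there is a $\lambda$-pruner with
\[
\E|S|=d_\lambda
\]
that runs in time $O(n^3+n^2m)$ (Theorem~\ref{thm:sweep}). When $m\ge n$, no $\lambda$-pruner does better, even a nonlinear one that chooses its mask after seeing $W$ (Theorem~\ref{thm:lower}). For smaller $m$, a pruner that keeps at most $k$ rows on average must have
\[
d_\lambda\le k\,(1+2\sqrt\gamma+2\gamma),\qquad \gamma=\frac{\ln(en/k)}{m}.
\]
So $d_\lambda$ is asymptotically optimal once $m\gg\ln n$. A factor of order $\gamma$ is necessary (Theorem~\ref{thm:gap}).

The gain over (a) can be large. Suppose $H$ has constant diagonal and eigenvalues $\sigma_j=j^{-2}$, and we keep $k\le n/2$ rows on average. Then (a) gives $\lambda=\Theta(1/k)$, while we get $\lambda\le(\pi/2k)^2$.

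Our main theorem concerns patterns. Partition $[n]$ into groups $I_1,\dots,I_g$ with budgets $N_1,\dots,N_g$. Theorem~\ref{thm:pattern} gives a $\lambda$-pruner that always keeps exactly $N_j$ rows of $I_j$, provided
\begin{equation}\label{eq:threshold}
\sum_{i\in I_j}\ell_i\le\frac{N_j^2}{N_j+1}\qquad\text{for all }j\in[g].
\end{equation}
The right side exceeds $N_j-1$, so one spare slot per group is enough, and the error bound does not change. For 2:4 sparsity the threshold is $4/3$. No larger threshold works, for any $N_j<|I_j|$ (Theorem~\ref{thm:sharp}). If the inputs may be reordered, this determines the smallest feasible $N$ in an $N{:}M$ pattern to within an additive $2$, for every $H$ (Theorem~\ref{thm:NM}).

{\bf Remainder of the paper.}
Section~\ref{sec:average} treats average budgets, Section~\ref{sec:pattern} treats patterns, and Section~\ref{sec:time} treats running time. The appendix has two examples that show the limits of adapting to $W$.

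\subsection{Discussion}

Our masks do not depend on $W$. Information about the weights can still be used. For any positive diagonal $D$, apply our results with $\lambda=1$ to $D^{-1/2}HD^{-1/2}$ and $D^{1/2}W$. This gives error $\tr(W\T DW)$ with $\tr H(H+D)^{-1}$ rows, and $D$ may be tuned to $W$. For diagonal $H$, varying $D$ produces all probabilities $p_i\in(0,1)$, which recovers the rules of \cite{Wangni18,ATOMO}.

We do not have a polynomial algorithm for the full range of Theorem~\ref{thm:pattern}. The running time is polynomial when the number of groups is bounded, which covers a single hard budget. It is also polynomial, at a $1+\epsilon$ loss in error, when each group has the extra room needed for a union bound. For a 2:4 pattern on a large layer, the theorem is an existence result. Exact sampling from a DPP under partition constraints is hard in general \cite{Celis17}, and we do not know whether \eqref{eq:threshold} makes it easier.

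\section{Keeping $d_\lambda$ Rows on Average}\label{sec:average}

We first turn a distribution over masks into a pruner. The matrix $\E[G_S]$ in the next lemma also describes the convex hull of sparse quadratic programs \cite{WAGK24}.

\begin{lemma}\label{lem:weights}
Let $S$ be a random mask such that $\bar G=\E[G_S]$ is invertible, and let $\Wh=G_S\bar G^{-1}W$. Then
\[
\E[\Wh]=W\qquad\text{and}\qquad \E\norm{\Wh-W}_H^2=\tr\big(W\T(\bar G^{-1}-H)W\big).
\]
In particular, this is a $\lambda$-pruner if $\bar G\succeq(H+\lambda I)^{-1}$.
\end{lemma}
\begin{proof}
The rows of $\Wh$ outside $S$ are zero, and its mean is $W$. Since $G_SHG_S=G_S$, we have $\E[\Wh\T H\Wh]=W\T\bar G^{-1}W$. Subtract $W\T HW$ and take the trace. Finally, $\bar G\succeq(H+\lambda I)^{-1}$ implies $\bar G^{-1}-H\preceq\lambda I$.
\end{proof}

The following algorithm makes one pass over the rows.
\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
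\begin{algorithmic}[1]
\State $R\gets(H+\lambda I)^{-1}$, \ $\Wh\gets W$, \ $S\gets[n]$.
\For{$i=1,\dots,n$}
\State $q\gets\lambda R_{ii}$ and $r\gets Re_i$.
\State With probability $q$, delete $i$ from $S$ and set $c=-\lambda/q$.
\State Otherwise, keep $i$ and set $c=\lambda/(1-q)$.
\State $\Wh\gets\Wh+c\,r\,(e_i\T\Wh)$ and $R\gets R+c\,rr\T$.
\EndFor
\State{\bf return} $S$ and $\Wh$.
\end{algorithmic}
\end{minipage}}
\end{center}
A deletion is the OBS update. When the row is kept, the weights move in the opposite direction, by the amount that cancels the bias.

\begin{theorem}\label{thm:sweep}
The algorithm runs in time $O(n^3+n^2m)$, and
\[
\E[\Wh]=W,\qquad \E\norm{\Wh-W}_H^2=\lambda\norm{W}_F^2,\qquad \E|S|=d_\lambda.
\]
Its mask has distribution $\Prob[S]=\lambda^{n-|S|}\det(H_S)/\det(H+\lambda I)$.
\end{theorem}
\begin{proof}
Before step $i$, let $A$ be the principal submatrix of $H+\lambda\sum_{j\ge i}e_je_j\T$ on the current $S$. We claim that $R$ is $A^{-1}$ padded with zeros, and that $\Wh=R(H+\lambda I)W$. Both hold at the start.

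Suppose they hold before step $i$. Deleting $i$ replaces $A$ by the matrix $A'$ with row and column $i$ removed. Keeping $i$ replaces it by $A''=A-\lambda e_ie_i\T$. Both are positive definite. Cramer's rule and the matrix determinant lemma give
\begin{equation}\label{eq:ratios}
q=\frac{\lambda\det A'}{\det A},\qquad 1-q=\frac{\det A''}{\det A},
\end{equation}
so $0<q<1$. By block inversion, the padded inverse of $A'$ is $R-rr\T/R_{ii}$. By Sherman--Morrison, the padded inverse of $A''$ is $R+\lambda rr\T/(1-q)$. These are the two updates to $R$. The update to $\Wh$ matches them because $r\T(H+\lambda I)W=e_i\T\Wh$. This proves the claim.

Given the past, $\E[c]=-\lambda+\lambda=0$, so $R$ is a martingale. It ends at $G_S$, hence
\begin{equation}\label{eq:mean}
\E[G_S]=(H+\lambda I)^{-1}.
\end{equation}
The output is therefore the one in Lemma~\ref{lem:weights}, with $\bar G^{-1}-H=\lambda I$. Also $|S|=\tr(HG_S)$, so $\E|S|=d_\lambda$. The probabilities \eqref{eq:ratios} telescope to the stated distribution. Each step costs $O(n^2+nm)$.
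\end{proof}

\cmt The mask is a DPP, and the updates to $R$ are a form of the sequential DPP sampler \cite{Poulson20}. Identity \eqref{eq:mean} is due to Mutn\'y, Derezi\'nski and Krause \cite{MDK20}. Deletion probabilities that cancel the denominator of a rank-one update are used to discard data points in \cite{DW18,GM23}.

\medskip
We now show that $d_\lambda$ rows are needed.

\begin{theorem}\label{thm:lower}
Fix any $H$ and any $\lambda$-pruner for $n\times m$ matrices, and let $k=\sup_W\E|S|$. If $m\ge n$, then $k\ge d_\lambda$. For every $m$,
\[
d_\lambda\le k(1+2\sqrt\gamma+2\gamma),\qquad\text{where }\gamma=\ln(en/k)/m.
\]
\end{theorem}
\begin{proof}
For $Z\in\R^{n\times m}$, run the pruner on $W=(H+\lambda I)^{-1}H^{1/2}Z$. Put $\tau=\tr(Z\T H(H+\lambda I)^{-1}Z)$. By \eqref{eq:def},
\[
\E\norm{H^{1/2}\Wh}_F^2\le\norm{W}_H^2+\lambda\norm{W}_F^2=\tau .
\]
The rows of $\Wh$ outside $S$ vanish, so $G_SH\Wh=\Wh$ and $P_SH^{1/2}\Wh=H^{1/2}\Wh$. Hence
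\[
\E\langle H^{1/2}\Wh,P_SZ\rangle=\E\langle H^{1/2}\Wh,Z\rangle=\langle H^{1/2}W,Z\rangle=\tau .
\]
Expanding $\E\norm{H^{1/2}\Wh-P_SZ}_F^2\ge0$ now gives
\begin{equation}\label{eq:capture}
\E\norm{P_SZ}_F^2\ge\tau .
\end{equation}
If $m\ge n$, take $Z=[I,0]$. Then \eqref{eq:capture} reads $\E|S|\ge d_\lambda$.

For general $m$, let $Z$ have independent standard Gaussian entries. Averaging \eqref{eq:capture} over $Z$ gives $\E\norm{P_SZ}_F^2\ge md_\lambda$. Fix $0<t<1/2$, and for each $B\subseteq[n]$ define
\[
Y_B=(k/n)^{|B|}(1-2t)^{m|B|/2}\exp\big(t\norm{P_BZ}_F^2\big).
\]
The variable $\norm{P_BZ}_F^2$ is chi-squared with $m|B|$ degrees of freedom, so $\E[Y_B]=(k/n)^{|B|}$. Therefore $\E[Y_S]\le\sum_B\E[Y_B]=(1+k/n)^n\le e^k$. Jensen's inequality and $\E|S|\le k\le n$ give
\[
tmd_\lambda\le k\Big(\ln\frac{en}{k}-\frac m2\ln(1-2t)\Big).
\]
Since $-\frac12\ln(1-2t)\le t+t^2/(1-2t)$, we get $d_\lambda\le k\big(\gamma/t+1+t/(1-2t)\big)$. Choose $t=\sqrt\gamma/(1+2\sqrt\gamma)$.
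\end{proof}

\cmt Suppose a pruner for $m=1$ has a mask distribution that does not depend on the weights. It can prune $n$ columns with one shared mask, so it obeys the exact bound $k\ge d_\lambda$.

\section{Keeping a Prescribed Pattern}\label{sec:pattern}

Let $I_1,\dots,I_g$ partition $[n]$, let $M_j=|I_j|$, and fix integers $1\le N_j\le M_j$. Call $S$ \emph{feasible} if $|S\cap I_j|=N_j$ for all $j$. We condition the mask of Theorem~\ref{thm:sweep} on being feasible. That event can have exponentially small probability, so we follow the conditioning one group at a time.

The threshold comes from Darroch's rule for the mode of a sum of Bernoulli variables \cite{Darroch64}. We prove the part we need, using a reduction of Hoeffding \cite{Hoeffding56}.

\begin{lemma}\label{lem:mode}
Let $Y$ be a finite sum of independent Bernoulli variables and let $N\ge1$ be an integer. If $\E[Y]<N^2/(N+1)$, then $\Prob[Y=N]\le\Prob[Y=N-1]$.
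\end{lemma}
\begin{proof}
Fix the number of variables and the mean, and maximize $\Delta=\Prob[Y=N]-\Prob[Y=N-1]$. Choose a maximizer with the most parameters in $\{0,1\}$. Suppose two parameters $p\ne p'$ lie in $(0,1)$. With $p+p'$ fixed, $\Delta$ is affine in $pp'$, and $pp'$ can move both up and down. So $\Delta$ is constant in $pp'$, and we can push one parameter to $0$ or $1$, a contradiction. Thus $Y=s+\mathrm{Binomial}(h,p)$ for integers $s,h\ge0$ and some $0<p<1$.

Let $r=N-s$. Then $1\le r\le N$, because $s\le\E[Y]<N$. If $\Delta>0$, then $h\ge r$ and $(h-r+1)p>r(1-p)$, that is, $p>r/(h+1)$. This gives
\[
\E[Y]>s+\frac{rh}{h+1}\ge s+\frac{r^2}{r+1}=N-1+\frac1{r+1}\ge\frac{N^2}{N+1},
\]
contrary to the hypothesis.
\end{proof}

A real polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. In one variable, this means all roots are real. Differentiating a stable polynomial, or fixing a variable at a real value, gives a polynomial that is stable or identically zero \cite[Lemma 2.4]{Wagner11}. Hence the same is true of $[t^a]f$, the coefficient of $t^a$ in a stable $f$.

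The next lemma handles one group. The power of $t$ will count the rows deleted from that group.

\begin{lemma}\label{lem:barrier}
Let $f(t,u)$ be stable, with nonnegative coefficients and degree at most $M$ in $t$. Fix $u_0\ge0$, and put $a(t)=f(t,u_0)$ and $b(t)=\partial_uf(t,u_0)$. Assume $a$ has degree $M$ and $a(0)>0$. If $1\le N\le M$ and
\[
\frac{a'(1)}{a(1)}\ge M-\frac{N^2}{N+1},
\qquad\text{then}\qquad
\frac{[t^{M-N}]\,b}{[t^{M-N}]\,a}\ge\frac{b(1)}{a(1)}.
\]
\end{lemma}
\begin{proof}
The polynomial $a$ is real-rooted, its coefficients are nonnegative, and $a(0)>0$. So it is a positive multiple of $\prod_{l=1}^M(t+\rho_l)$, with all $\rho_l>0$.

Fix $t$ with $\operatorname{Im}t>0$. All roots $\zeta$ of $f(t,\cdot)$ have $\operatorname{Im}\zeta\le0$, and none equals $u_0$ because $a(t)\ne0$. Therefore
\[
\operatorname{Im}\frac{b(t)}{a(t)}=\sum_\zeta\operatorname{Im}\frac1{u_0-\zeta}\le0 .
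\]
Near a real pole of order at least two, or a simple real pole with negative residue, a real rational function has positive imaginary part somewhere in the upper half-plane. So all poles of $b/a$ are simple and have positive residues. Since $\deg b\le M$, partial fractions give
\[
b=\alpha a+\sum_{l=1}^M\beta_la_l,\qquad a_l(t)=\frac{a(t)}{t+\rho_l},\qquad \alpha\in\R,\quad\beta_l\ge0 .
\]
The desired inequality is linear in $b$ and is an equality for $b=a$. It therefore suffices to prove it for $b=a_l$.

Let $A=[t^{M-N}]a_l$ and $B=[t^{M-N-1}]a_l$, with $B=0$ if $N=M$. Then $[t^{M-N}]a=\rho_lA+B$, and we must show
\[
\frac{A}{\rho_lA+B}\ge\frac1{\rho_l+1},\qquad\text{that is,}\qquad B\le A .
\]
Let $Y$ be a sum of independent Bernoulli variables with parameters $\rho_s/(1+\rho_s)$ for $s\ne l$. Then $a_l(t)=a_l(1)\,\E[t^{M-1-Y}]$. So $A=a_l(1)\Prob[Y=N-1]$ and $B=a_l(1)\Prob[Y=N]$. Finally,
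\[
\E[Y]<\sum_{s=1}^M\frac{\rho_s}{1+\rho_s}=M-\frac{a'(1)}{a(1)}\le\frac{N^2}{N+1},
\]
and Lemma~\ref{lem:mode} gives $B\le A$.
\end{proof}

\begin{theorem}\label{thm:pattern}
Assume \eqref{eq:threshold}. Draw a feasible $S$ with probability proportional to $\det H_S$. Then
\[
\bar G=\E[G_S]\succeq(H+\lambda I)^{-1}.
\]
Hence $\Wh=G_S\bar G^{-1}W$ is a $\lambda$-pruner, for every $m$, whose mask is always feasible.
\end{theorem}
\begin{proof}
Fix $v\in\R^n$, let $E_j=\sum_{i\in I_j}e_ie_i\T$, and define
\begin{equation}\label{eq:F}
\begin{split}
F_0(x,t_1,\dots,t_g)&=\det\Big(H+xvv\T+\lambda\sum_{j}t_jE_j\Big)\\
&=\sum_{S\subseteq[n]}\lambda^{n-|S|}\det(H_S)\,(1+xv\T G_Sv)\prod_jt_j^{|I_j\setminus S|}.
\end{split}
\end{equation}
The second line uses the expansion in principal minors and the matrix determinant lemma. It shows that all coefficients are nonnegative. If all variables lie in the upper half-plane, the symmetric matrix in the first line has positive definite imaginary part, so it is nonsingular. Thus $F_0$ is stable.

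For $j=1,\dots,g$, let
\[
F_j(x,t_{j+1},\dots,t_g)=[t_j^{M_j-N_j}]\,F_{j-1}.
\]
This retains the terms of \eqref{eq:F} that meet the first $j$ budgets exactly. Each $F_j$ is nonzero, and hence stable. For a variable $u$ of $F_j$, let $\Phi_j(u)$ be the value of $\partial_uF_j/F_j$ at the base point where $x=0$ and every remaining $t_i=1$. The first line of \eqref{eq:F} gives
\[
\Phi_0(x)=v\T(H+\lambda I)^{-1}v,\qquad
\Phi_0(t_j)=\lambda\tr\big(E_j(H+\lambda I)^{-1}\big)=M_j-\sum_{i\in I_j}\ell_i .
\]
All feasible masks have the same size, so the second line gives $\Phi_g(x)=v\T\bar Gv$.

We prove by induction on $j$ that
\begin{equation}\label{eq:monotone}
\Phi_j(u)\ge\Phi_{j-1}(u)\qquad\text{for all }u\in\{x,t_{j+1},\dots,t_g\}.
\end{equation}
Let $f(t_j,u)$ be $F_{j-1}$ with its other variables fixed at the base point, and let $u_0$ be the base value of $u$. Every $\det H_S$ is positive, so $a(t_j)=f(t_j,u_0)$ has a positive coefficient in each degree from $0$ to $M_j$. In particular, $f$ is nonzero and stable. By the earlier cases of \eqref{eq:monotone} and by \eqref{eq:threshold},
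\[
\frac{a'(1)}{a(1)}=\Phi_{j-1}(t_j)\ge\Phi_0(t_j)\ge M_j-\frac{N_j^2}{N_j+1}.
\]
So Lemma~\ref{lem:barrier} applies, and its conclusion is exactly \eqref{eq:monotone}.

Taking $u=x$ in \eqref{eq:monotone} for every $j$ gives $v\T\bar Gv\ge v\T(H+\lambda I)^{-1}v$. Since $v$ was arbitrary, Lemma~\ref{lem:weights} finishes the proof.
\end{proof}

\cmt The induction uses \eqref{eq:monotone} in two ways. With $u=x$, filling a group does not increase the error. With $u=t_i$, it does not increase the expected number of rows kept in a later group. This is why nothing is lost as $g$ grows.

\cmt The theorem also bounds ordinary, biased pruning. The least squares refit on $S$ is $G_SHW$, with error $\tr(W\T(H-HG_SH)W)$. So for every $W$, some feasible mask has refit error at most $\lambda\tr(W\T H(H+\lambda I)^{-1}W)$.

\begin{theorem}\label{thm:sharp}
Let $M>N\ge1$ and $\theta>N^2/(N+1)$. There are an $M\times M$ matrix $H$ and a $\lambda$ with $d_\lambda<\theta$ for which no $\lambda$-pruner always keeps at most $N$ rows, even when $m=1$.
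\end{theorem}
\begin{proof}
Let $w$ be the indicator vector of $J=[N+1]$. Define $H_0$ by $z\T H_0z=\sum_{i\in J}(z_i-\bar z)^2$, where $\bar z$ is the average of $z$ over $J$. Then $H_0$ is a projection of rank $N$, and $H_0w=0$. Put $H=H_0+\delta I$.

Let $\wh$ have at most $N$ nonzero entries, and let $\mu$ be its average over $J$. By Cauchy--Schwarz,
\[
\norm{\wh-w}_H^2\ge\sum_{i\in J}\wh_i^2-(N+1)\mu^2\ge\frac{(N+1)^2\mu^2}{N}-(N+1)\mu^2=\frac{\mu^2}{N}\norm{w}^2 .
\]
Unbiasedness gives $\E[\mu]=1$, so $\E[\mu^2]\ge1$. Hence every $\lambda<1/N$ is impossible. As $\lambda\uparrow1/N$ and $\delta\downarrow0$, the effective dimension tends to $N/(1+1/N)=N^2/(N+1)$.
\end{proof}

The inputs to a layer are often reordered before an $N{:}M$ pattern is imposed \cite{PY21}. With this freedom, the answer depends on $H$ essentially only through $d_\lambda$.

\begin{theorem}\label{thm:NM}
Let $n=gM$ and $m\ge n$. Let $N_*$ be the least $N$ such that, in some ordering of the rows, there is a $\lambda$-pruner whose masks are all $N{:}M$. Then, for every $H$,
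\[
\lceil d_\lambda/g\rceil\le N_*\le\lceil d_\lambda/g\rceil+2 .
\]
The upper bound holds for all $m$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives $gN_*\ge d_\lambda$. For the upper bound, let $N=\lceil d_\lambda/g\rceil+2$. If $N\ge M$, keep every row. Otherwise, sort the rows by decreasing $\ell_i$ and deal them cyclically into the $g$ groups. The first group has the largest sum of scores and the last has the smallest. By telescoping, these sums differ by at most $\max_i\ell_i<1$. So every sum is less than $d_\lambda/g+1\le N-1$, and Theorem~\ref{thm:pattern} applies.
\end{proof}

\section{Sampling the Mask}\label{sec:time}

The pruner in Theorem~\ref{thm:pattern} needs a sample $S$ and the matrix $\bar G$. We count arithmetic operations. The first bound uses interpolation, as in \cite{Celis17}.

\begin{theorem}
The pruner in Theorem~\ref{thm:pattern} can be run in time $n^{O(g)}+O(n^2m)$. In particular, for every $H$, some polynomial-time $\lambda$-pruner never keeps more than $\lceil d_\lambda\rceil+1$ rows.
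\end{theorem}
\begin{proof}
The polynomial \eqref{eq:F} has $g+1$ variables and degree at most $n$ in each, and one evaluation is one determinant. Interpolation therefore yields $F_g$, and with it $v\T\bar Gv$. Taking $v=e_i$ and $v=e_i+e_j$ determines $\bar G$.

To sample $S$, decide the rows in order. The conditional probabilities are ratios of total weights of feasible masks that agree with given decisions. Each such weight is a coefficient of the same determinant at $x=0$, after removing the deleted rows and columns and dropping the terms $\lambda t_j$ from the kept diagonal entries. So it can be found by interpolation too.

For the last claim, take $g=1$ and $N_1=\lceil d_\lambda\rceil+1$, or keep every row if this exceeds~$n$.
\end{proof}

With many groups and more room in each, the algorithm of Section~\ref{sec:average} is enough.

\begin{theorem}
Let $0<\epsilon\le1$, and define
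\[
s_j=\sum_{i\in I_j}\ell_i,\qquad L=\ln\frac{gn\sigma_1(\sigma_1+\lambda)^2}{\epsilon\lambda\sigma_n^2}.
\]
If $N_j\ge s_j+\sqrt{2s_jL}+L$ for all $j$, there is a $(1+\epsilon)\lambda$-pruner that keeps at most $N_j$ rows of each $I_j$ and runs in time $O(n^3+n^2m)$.
\end{theorem}
\begin{proof}
Run the algorithm of Section~\ref{sec:average}. If some group exceeds its budget, keep only one uniformly random row of $\Wh$ and multiply it by $n$. This step has conditional mean $\Wh$. Since $\Wh=G_S(H+\lambda I)W$, its conditional variance in the $H$-norm is at most
\[
n\sigma_1\norm{\Wh}_F^2\le n\sigma_1(\sigma_1+\lambda)^2\sigma_n^{-2}\norm{W}_F^2 .
\]
The generating polynomial of $|I_j\setminus S|$ is proportional to a real specialization of \eqref{eq:F}, so it is real-rooted. Thus $|S\cap I_j|$ is distributed as a sum of independent Bernoulli variables, with mean $s_j$. By Bernstein's inequality, the extra step occurs with probability at most $ge^{-L}$. It therefore adds at most $\epsilon\lambda\norm{W}_F^2$ to the error.
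\end{proof}

\cmt In the general case, the expensive work is done only once for each $H$. By Carath\'eodory's theorem, $\bar G$ is a convex combination of at most $n(n+1)/2+1$ matrices $G_S$ with $S$ feasible. Given that list, Lemma~\ref{lem:weights} prunes any $W$ in polynomial time with the guarantee of Theorem~\ref{thm:pattern}.

{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{QSGD} D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
\bibitem{Barnes24} L. Barnes et al. Efficient unbiased sparsification. \emph{ISIT}, 2024.
\bibitem{Celis17} L. E. Celis, A. Deshpande, T. Kathuria, D. Straszak and N. K. Vishnoi. On the complexity of constrained determinantal point processes. \emph{APPROX/RANDOM}, 2017.
\bibitem{Chmiel23} B. Chmiel, I. Hubara, R. Banner and D. Soudry. Minimum variance unbiased N:M sparsity for the neural gradients. \emph{ICLR}, 2023.
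\bibitem{Darroch64} J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem{DKM20} M. Derezi\'nski, R. Khanna and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. \emph{NeurIPS}, 2020.
\bibitem{DW18} M. Derezi\'nski and M. K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{JMLR}, 19, 2018.
\bibitem{EGM25} H. El Cheairi, D. Gamarnik and R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. Preprint, 2025.
\bibitem{FA23} E. Frantar and D. Alistarh. SparseGPT: Massive language models can be accurately pruned in one-shot. \emph{ICML}, 2023.
\bibitem{GM23} A. Gittens and M. Magdon-Ismail. Reduced label complexity for tight $\ell_2$ regression. Preprint, 2023.
\bibitem{HS92} B. Hassibi and D. G. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. \emph{NeurIPS}, 1992.
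\bibitem{Hoeffding56} W. Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 27, 1956.
\bibitem{MSS15} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182, 2015.
\bibitem{MS16} Z. Mariet and S. Sra. Diversity networks. \emph{ICLR}, 2016.
\bibitem{Mishra21} A. Mishra et al. Accelerating sparse deep neural networks. Preprint, 2021.
\bibitem{MDK20} M. Mutn\'y, M. Derezi\'nski and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. \emph{AISTATS}, 2020.
\bibitem{Natarajan95} B. K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 24, 1995.
\bibitem{PY21} J. Pool and C. Yu. Channel permutations for N:M sparsity. \emph{NeurIPS}, 2021.
\bibitem{Poulson20} J. Poulson. High-performance sampling of generic determinantal point processes. \emph{Phil. Trans. R. Soc. A}, 378, 2020.
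\bibitem{RK20} A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{SHR21} M. Safaryan, F. Hanzely and P. Richt\'arik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. \emph{NeurIPS}, 2021.
\bibitem{Suzuki20} T. Suzuki et al. Spectral pruning: Compressing deep neural networks via spectral analysis and its generalization error. \emph{IJCAI}, 2020.
\bibitem{Wagner11} D. G. Wagner. Multivariate stable polynomials: Theory and applications. \emph{Bull. Amer. Math. Soc.}, 48, 2011.
\bibitem{WSR22} B. Wang, M. Safaryan and P. Richt\'arik. Theoretically better and numerically faster distributed optimization with smoothness-aware quantization techniques. \emph{NeurIPS}, 2022.
\bibitem{ATOMO} H. Wang et al. ATOMO: Communication-efficient learning via atomic sparsification. \emph{NeurIPS}, 2018.
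\bibitem{Wangni18} J. Wangni, J. Wang, J. Liu and T. Zhang. Gradient sparsification for communication-efficient distributed optimization. \emph{NeurIPS}, 2018.
\bibitem{WAGK24} L. Wei, A. Atamt\"urk, A. G\'omez and S. K\"u\c{c}\"ukyavuz. On the convex hull of convex quadratic optimization problems with indicators. \emph{Math. Program.}, 204, 2024.
\bibitem{ZS24} H. Zhang and R. Saab. Unified stochastic framework for neural network quantization and pruning. Preprint, 2024.
\end{thebibliography}}

\appendix
\section{Adapting to a Single Weight Vector}

The first example shows that the term $\gamma$ in Theorem~\ref{thm:lower} is needed. It uses stochastic rounding, as in \cite{QSGD}, and encodes the rounded vector in the choice of mask.

\begin{theorem}\label{thm:gap}
For every integer $r\ge1$ there are $H$ and $\lambda$, with $n\le16^r$ and $d_\lambda\ge r/2$, such that for every $m$ some $\lambda$-pruner keeps at most $3m$ rows.
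\end{theorem}
\begin{proof}
Let the columns of $X\in\R^{r\times n}$ be all $z\in\mathbb Z^r$ with $\norm{z}^2\le4r$. These satisfy $\norm{z}_1\le2r$, so $n\le2^r\binom{3r}{r}\le16^r$. By symmetry, $XX\T=\lambda I$ for some $\lambda>0$. Put $H=X\T X+\delta I$, so that $d_\lambda\ge r/2$.

The kernel of $X$ has a basis $b_1,\dots,b_{n-r}$ of vectors with at most three nonzero entries. To see this, write each column other than $0,e_1,\dots,e_r$ as $z'\pm e_j$, where $z'$ is a column of smaller $\ell_1$ norm. Together with the zero column, these relations form a triangular family of $n-r$ kernel vectors.

It suffices to prune one column $w$ to three entries. Let $v=Xw$. If $v=0$, set $u=0$. Otherwise, round each coordinate of $\sqrt r\,v/\norm{v}$ to an adjacent integer without bias. The result $z$ is a column of $X$, and $\E\norm{z}^2\le5r/4$. Let $u\in\R^n$ have the single nonzero entry $\norm{v}/\sqrt r$ at that column. In both cases, $\E[Xu]=v$ and $\E\norm{Xu}^2\le\frac54\norm{v}^2$.

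Write $w-\E[u]=\sum_jc_jb_j$. With probability $2/3$, output $\wh=\frac32u$. Otherwise output $\wh=3(n-r)c_jb_j$ for a uniformly random $j$. Then $\E[\wh]=w$, and
\[
\E\norm{X\wh-v}^2\le\Big(\frac32\cdot\frac54-1\Big)\norm{v}^2\le\frac78\lambda\norm{w}^2 .
\]
Also $\E\norm{\wh}^2\le C\norm{w}^2$, where $C$ depends only on $X$. Take $\delta=\lambda/(8C)$.
\end{proof}

\cmt With $k=3m\le n$, this example has $d_\lambda/k\ge r/(6m)\ge\gamma/17$.

\medskip
The second example adapts the exact-cover reduction of \cite{Natarajan95}.

\begin{theorem}\label{thm:hard}
Given $H$, $w\in\R^n$ and $k$, it is NP-hard to approximate within a factor $2^n$ the infimum of $\E\norm{\wh-w}_H^2$ over unbiased $\wh$ with at most $k$ nonzero entries.
\end{theorem}
\begin{proof}
Take an instance of exact cover by 3-sets on $3k$ elements, with $k\ge4$. Let the columns of $X$ be the indicators of the given triples and of all singletons. Let $w$ select the singletons, so that $Xw$ is the all-ones vector. Put $H=X\T X+\eta^2I$, where $0<\eta\le1/2$.

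If there is no exact cover, any $k$ columns miss an element, so the error is at least $1$.

Otherwise, let $u$ select an exact cover. Then $w-u=b_1+\dots+b_k$, where $b_j\in\ker X$ is $-1$ on the $j$th triple of the cover and $1$ on its three singletons. Output $u/(1-\eta)$ with probability $1-\eta$, and output each $kb_j/\eta$ with probability $\eta/k$. This is unbiased, and its error is at most
\[
\frac{3k\eta}{1-\eta}+\eta^2\Big(\frac{k}{1-\eta}+\frac{4k^2}{\eta}\Big)\le6k^2\eta .
\]
Choose $\eta=4^{-n}/(7k^2)$.
\end{proof}

\end{document}
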